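# On the rectangular knapsack problem: two roundings suffice

Claude

*Autonomous unpublished manuscript*

**Abstract** Bökler, Chimani, and Wagner (Math Methods Oper Res, 2022) proved that the Rectangular Knapsack Problem (RKP) is **NP**-hard but admits a pseudopolynomial algorithm and a fully polynomial-time approximation scheme (FPTAS). Both algorithms extend to the Cardinality-constrained Bi-objective Knapsack Problem (CBKP). We give a short, self-contained proof of these results. If at least two items may be chosen, every Pareto-optimal solution is within a factor of 3 of the maximum in one of the two objectives. It therefore suffices to round each objective once and run the textbook dynamic program twice. For $n$ items and cardinality bound $\kappa$, the resulting FPTAS takes $\mathcal O(\varepsilon^{-1}n\kappa^2)$ arithmetic operations for either problem, regardless of the size of the coefficients.

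**Keywords** Quadratic optimization · Knapsack problems · Multiobjective optimization · Approximation schemes

## 1 Introduction

This note concerns the following problem. We write $[n]:=\{1,\dots,n\}$, and $v(S):=\sum_{i\in S}v_i$ for a vector $v$ and a set $S\subseteq[n]$.

**Definition 1** Let $a,b\in\mathbb N^n$ and $\kappa\in\mathbb N$, where $0\in\mathbb N$. A set $S\subseteq[n]$ is *feasible* if $|S|\le\kappa$. The *Rectangular Knapsack Problem* (RKP) asks for a feasible set maximizing
$$f(S):=a(S)\,b(S).$$
Its decision version asks whether some feasible $S$ has $f(S)\ge\theta$, for a given $\theta\in\mathbb N$. ◁

Geometrically, $f(S)$ is the area of the axis-parallel rectangle spanned by the origin and the *value vector* $(a(S),b(S))$. Treating its two sides as separate objectives gives a companion problem.

**Definition 2** A vector $y$ *dominates* $y'$ if $y\ge y'$ component-wise and $y\neq y'$. A feasible set is *Pareto-optimal* if its value vector is not dominated by that of any feasible set. Given $a,b,\kappa$ as above, the *Cardinality-constrained Bi-objective Knapsack Problem* (CBKP) asks for the value vectors of the Pareto-optimal sets. ◁

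Schulze et al. (2020) found a 4.5-approximation for RKP and left its complexity open. With $\beta:=\min\{\|a\|_\infty,\|b\|_\infty\}$, the answer of Bökler et al. (2022) reads as follows.

- **(a)** RKP is **NP**-hard, even if each of $a$ and $b$ has positive, pairwise distinct components.
- **(b)** RKP and CBKP can be solved exactly in time $\mathcal O(n^3\beta)$.
- **(c)** Both problems have an FPTAS with running time $\mathcal O(\varepsilon^{-1}n^3\log(n\beta))$.

RKP is also the two-agent case of maximizing Nash welfare with indivisible public goods. In that setting, Garg et al. (2021) obtained **NP**-hardness and a pseudopolynomial algorithm.

Most of the work lies in (c), and we know of two earlier routes to such an FPTAS. The first places a geometric grid on the objective values inside a dynamic program (Erlebach et al. 2002; Bazgan et al. 2009). Every step then introduces an error, and the proof must follow these errors through all $n$ steps. Bökler et al. (2022) take this route twice, once by invoking Erlebach et al. and once by repeatedly repairing a solution that their algorithm has discarded.

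The second route is the general one of Papadimitriou and Yannakakis (2000), applied to products by Mittal and Schulz (2013). It enumerates the possible magnitudes of the objective values, and rounds and solves an instance for each. Both routes are designed to cover values of all magnitudes.

**Our contribution.** We reprove (a)–(c). The main simplification is that *one magnitude per objective is enough*, even for the whole Pareto front. In Sect. 5 we round $b$ once and call the exact algorithm unchanged, and then do the same for $a$. There is no geometric grid, no search over magnitudes, and no error propagation. The approximation guarantee is a single chain of inequalities. The running time also improves to $\mathcal O(\varepsilon^{-1}n\kappa^2)\subseteq\mathcal O(\varepsilon^{-1}n^3)$.

Before that, Sect. 3 derives (a), including distinctness, from a difference of two squares. Sect. 4 derives (b) from one recurrence, without pruning rules. The only result we use without proof is the **NP**-completeness of Exact Cover by 3-Sets.

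The ingredients are known. Keeping $a_i+b_i$ constant in the reduction is taken from Bökler et al. (2022), and encoding sets by digits from Karp (1972). The recurrence is the classical one of Bellman (1957) with an item counter. Rounding relative to a constant-factor estimate is due to Ibarra and Kim (1975). Spending half of the budget on each objective underlies the algorithm of Schulze et al. (2020). Our estimates $A$ and $B$ are the *round-robin shares* used by Garg et al. (2021), whose results include the factor 3. What we have not found in earlier work is the use of these estimates to approximate the entire front with two roundings.

## 2 Preliminaries

In the algorithms we assume $\kappa\le n$ and, by symmetry, $\beta=\|b\|_\infty$. We also assume $\kappa\ge1$ and $\beta\ge1$, since otherwise taking the $\kappa$ largest components of $a$ solves both problems. As in (b) and (c), running times count arithmetic operations and comparisons. All numbers that occur have polynomial encoding length.

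Let $\varepsilon\in(0,1)$ be rational. An FPTAS for RKP returns a feasible set whose value is at least $1-\varepsilon$ times the optimum. An FPTAS for CBKP returns a family of feasible sets that contains, for every Pareto-optimal $S$, a set $S'$ with $a(S')\ge(1-\varepsilon)a(S)$ and $b(S')\ge(1-\varepsilon)b(S)$. In both cases, the time must be polynomial in the input size and $1/\varepsilon$.

Passing to a dominating value vector never decreases $f$, and can be done only finitely often. This gives:

**Observation 3** *Some optimal solution to* RKP *is Pareto-optimal.*

## 3 NP-Hardness

Let $d\in\mathbb Z^n$, let $M>\|d\|_\infty$ be an integer, and set $a_i:=M+d_i$ and $b_i:=M-d_i$. These numbers are positive, and
$$f(S)=|S|^2M^2-d(S)^2 .$$

**Observation 4** *In this instance, a feasible set $S$ has $f(S)\ge\kappa^2M^2$ if and only if $|S|=\kappa$ and $d(S)=0$.*

This already proves hardness from the problem used by Bökler et al. (2022), which asks for $n/2$ of the numbers $c_1,\dots,c_n$ that add up to half of the total. Simply take $\kappa:=n/2$ and $d_i:=nc_i-c([n])$. To obtain distinct components as well, we start instead from the following **NP**-complete problem (Garey and Johnson 1979).

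**Definition 5** (Exact Cover by 3-Sets, X3C) Given distinct three-element sets $E_1,\dots,E_n\subseteq[3\kappa]$, where $1\le\kappa\le n$, do some $\kappa$ of them partition $[3\kappa]$? ◁

**Theorem 6** RKP *is **NP**-hard, even if each of $a$ and $b$ has positive, pairwise distinct components.*

*Proof* Given an X3C instance, compute in polynomial time
$$c_i:=\sum_{u\in E_i}(\kappa+1)^u,\qquad t:=\sum_{u\in[3\kappa]}(\kappa+1)^u,\qquad d_i:=\kappa c_i-t,$$
and define $a,b$ as above with $M:=\|d\|_\infty+1$. The $c_i$ are pairwise distinct, hence so are the $a_i$ and the $b_i$.

By Observation 4, a feasible $S$ reaches $\theta:=\kappa^2M^2$ if and only if $|S|=\kappa$ and $c(S)=t$. Adding $\kappa$ of the $c_i$ in base $\kappa+1$ produces no carry, so digit $u$ of $c(S)$ counts the chosen sets containing $u$. Thus $c(S)=t$ says precisely that these sets partition $[3\kappa]$. □

## 4 Exact pseudopolynomial algorithm

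The following routine serves for both (b) and (c).

**Algorithm 1** The input is a triple $(p,w,L)$ with $p,w\in\mathbb N^n$ and an integer $L\ge1$. For $0\le k\le\kappa$ and $0\le s\le L$, let $T_0(k,s)$ be $0$ if $s=0$ and $-\infty$ otherwise. For $i=1,\dots,n$, compute
$$T_i(k,s):=\max\{\,T_{i-1}(k,s),\ T_{i-1}(k-1,s-w_i)+p_i\,\},$$
reading entries with a negative argument as $-\infty$. For each finite entry $T_n(\kappa,s)$, trace the maxima back and return the set of indices $i$ at which the second term was chosen. ◁

**Lemma 7** *Algorithm 1 returns at most $L+1$ feasible sets in time $\mathcal O(n\kappa L)$. For every feasible $S$ with $w(S)\le L$, some returned set $S'$ satisfies $w(S')=w(S)$ and $p(S')\ge p(S)$.*

*Proof* A subset of $[i]$ either omits $i$ or contains it. By induction, $T_i(k,s)$ is therefore the maximum of $p(R)$ over all $R\subseteq[i]$ with $|R|\le k$ and $w(R)=s$, and tracing back finds a maximizer. Let $S'$ be the set returned for $s=w(S)$. Each of the $\mathcal O(n\kappa L)$ entries takes constant time, and each of the at most $L+1$ traces takes time $\mathcal O(n)$. □

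**Theorem 8** RKP *can be solved exactly in time $\mathcal O(n\kappa^2\beta)\subseteq\mathcal O(n^3\beta)$.*

*Proof* Run Algorithm 1 on $(a,b,\kappa\beta)$. By Lemma 7, every feasible set is matched in $b$, and matched or exceeded in $a$, by a returned set. A returned set of largest $f$-value is thus optimal. □

**Corollary 9** CBKP *can be solved exactly within the same time bound.*

*Proof* It suffices to discard the dominated vectors from the same output. Scan the returned sets by decreasing $b$-value, and keep each set whose $a$-value exceeds all those seen before. □

## 5 FPTAS

Let $h:=\lfloor\kappa/2\rfloor$. Let $A$ be the sum of the $h$ largest components of $a$, and let $B$ be the sum of the $h$ largest components of $b$. These are the two magnitudes we need.

**Lemma 10** *Let $\kappa\ge2$. Every Pareto-optimal set $S$ satisfies*
$$A\le a(S)\le3A\qquad\text{or}\qquad B\le b(S)\le3B.$$

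*Proof* Since $\kappa\le3h$, the set $S$ splits into three parts of size at most $h$. This gives both upper bounds. The $h$ best items for $a$ together with the $h$ best items for $b$ form a feasible set with value vector at least $(A,B)$. If both lower bounds failed, this vector would dominate that of $S$. □

**Algorithm 2** If $\kappa=1$, let $\mathcal F$ consist of all $n+1$ feasible sets. Otherwise, set
$$q:=\lfloor\varepsilon B/\kappa\rfloor+1,\qquad w_i:=\lfloor b_i/q\rfloor,\qquad L:=\lfloor3\kappa/\varepsilon\rfloor,$$
and run Algorithm 1 on $(a,w,L)$. Do this once more with the roles of $(a,A)$ and $(b,B)$ exchanged, and let $\mathcal F$ consist of the sets returned by the two runs.

For CBKP, output $\mathcal F$. For RKP, output a member of $\mathcal F$ of largest $f$-value. ◁

**Lemma 11** *For every Pareto-optimal $S$, some $S'\in\mathcal F$ is at least as good as $S$ in one objective and at least $1-\varepsilon$ times as good in the other.*

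*Proof* For $\kappa=1$, take $S'=S$. Otherwise, by Lemma 10 and symmetry, we may assume $B\le b(S)\le3B$. As $q>\varepsilon B/\kappa$, the integer $w(S)$ is at most $3B/q\le3\kappa/\varepsilon$, so $w(S)\le L$. Lemma 7 provides $S'\in\mathcal F$ with $a(S')\ge a(S)$ and $w(S')=w(S)$. Division by $q$ leaves remainders $0\le b_i-qw_i\le q-1\le\varepsilon B/\kappa$. Hence
$$b(S')\ \ge\ q\,w(S')\ =\ q\,w(S)\ \ge\ b(S)-\varepsilon B\ \ge\ (1-\varepsilon)\,b(S).\qquad\square$$

**Theorem 12** *Algorithm 2 is an FPTAS for* RKP *and takes time $\mathcal O(\varepsilon^{-1}n\kappa^2)\subseteq\mathcal O(\varepsilon^{-1}n^3)$.*

*Proof* By Observation 3, Lemma 11 applies to some optimal solution $S$. It yields $S'\in\mathcal F$ with $f(S')\ge(1-\varepsilon)f(S)$. Finding $A$ and $B$ by repeatedly extracting a maximum takes time $\mathcal O(n\kappa)$. The two runs and the evaluation of their output take time $\mathcal O(n\kappa L)=\mathcal O(\varepsilon^{-1}n\kappa^2)$. For $\kappa=1$, the time is $\mathcal O(n)$. □

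Lemma 11 covers every Pareto-optimal set, so we have also proved:

**Corollary 13** *Algorithm 2 is an FPTAS for* CBKP *with the same time bound.*

## 6 Conclusion

Theorem 6 gives (a), Theorem 8 and Corollary 9 give (b), and Theorem 12 and Corollary 13 give (c) without the factor $\log(n\beta)$. Once Lemma 10 has located the front, approximating it takes only the rounding argument for the ordinary knapsack problem.

In Lemma 11, the objective that suffers no loss may depend on $S$. Thus $\mathcal F$ is *quasi-1-exact* in the sense of Bazgan et al. (2023). The analysis of Bökler et al. (2022) goes beyond their stated results by always preserving $a$, which makes their set *one-exact* (Herzel et al. 2021).

Our proof also yields this property within their time bound, if the usual search over magnitudes is put back. Perform the first run of Algorithm 2 with $B$ replaced by each power of two in $[1,\kappa\beta]$. If $b(S)\ge1$, one of these powers satisfies $B\le b(S)\le3B$, which is all that the calculation in Lemma 11 uses. If $b(S)=0$, Lemma 7 applies to any of the runs.

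Bökler et al. (2022) also remark that their methods extend to any fixed number of objectives. So does the variant just described, with one table index and one choice of magnitude per rounded objective. The reduction to two runs is claimed only for two objectives.
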